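# Agnostic latent task grouping with orthonormal basis tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common model of overlapping task groups writes every task as a sparse combination of orthonormal basis tasks. Known efficient methods with guarantees either assume random coefficients or give up orthonormality. In this paper, we fit the model in polynomial time with no assumption on the tasks. If $K$ orthonormal basis tasks, used $s$ at a time, attain relative error $\mathrm{OPT}$, our algorithm attains $\mathrm{OPT}+\varepsilon$ with $O(K/\varepsilon)$ orthonormal basis tasks. The number used by each task depends only on $s$ and $\varepsilon$. With exactly $K$ basis tasks, including the case of a complete basis, we attain $9\,\mathrm{OPT}+\varepsilon$. We show that spare basis tasks are necessary for the first guarantee: without them it is NP-hard, even if the coefficients may be almost dense. We also examine the premise that orthogonality between unrelated tasks produces sparse sharing. It holds independently of the dimension, but the required sparsity can be exponential in a power of $1/\varepsilon$.

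*Keywords:* Multi-task learning; Group structure; Orthogonal dictionary learning; Approximation algorithms

## 1. Introduction

Multi-task learning (MTL) benefits from sharing information among related tasks and can be harmed by sharing among unrelated ones. Latent factor models describe which tasks should share. The matrix $W=[w_1,\dots,w_L]\in\mathbb R^{d\times L}$ of task parameters is written as $W\approx MS$. The columns of $M$ are *basis tasks*, and the sparsity pattern of $S$ assigns the tasks to overlapping groups [2].

Zhong et al. [1] asked for this structure to be identified *agnostically*, with no prior knowledge of the latent subspace, by a tractable method with a guarantee. They take $M$ to be a full orthonormal basis, of which only a part is used. Since $S^\top S=W^\top W$ in that case, they penalize this Gram matrix to keep unrelated tasks from sharing basis tasks.

Their penalty reduces to $\alpha\|W\|_*+\beta\|W^\top W\|_F^2$. It depends only on the singular values of $W$, and the resulting $M$ is an eigenbasis of $WW^\top$. Such a basis can miss the grouping entirely. The tasks $e_l-e_{l+1}$ are 2-sparse, but their eigenbasis is the discrete cosine basis, in which $s$ coefficients capture an $O(s/d)$ fraction of each task.

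This leaves two questions. Can a good orthonormal basis be found efficiently for arbitrary tasks? Does orthogonality between unrelated tasks imply that one exists?

Let $\mathrm{OPT}$ be the least relative squared error attainable with $K$ orthonormal basis tasks and $s$ of them per task. Our answer to the first question is as follows.

| Orthonormal basis tasks | Used per task | Error | Time |
|---|---|---|---|
| $O(K/\varepsilon)$ | $\exp O(\varepsilon^{-1}\log^2(s/\varepsilon))$ | $\mathrm{OPT}+\varepsilon$ | $\mathrm{poly}(d,L,1/\varepsilon)$ |
| $O(K/\varepsilon)$ | $O(s/\varepsilon^4)$ | $\mathrm{OPT}+\varepsilon$ | polynomial for fixed $s,\varepsilon$ |
| exactly $K$ | a function of $s,\varepsilon$ | $9\,\mathrm{OPT}+\varepsilon$ | $\mathrm{poly}(d,L,1/\varepsilon)$ |
| $(1+\delta)K$ | $L^{0.99}$ | $\mathrm{OPT}+\delta$ | NP-hard for some $\delta>0$ |

None of the first three sparsity bounds involves $d$, $L$ or $K$. The last row, proved by a randomized reduction, gives a computational reason for enlarging the latent space, as [1] does.

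For the second question, suppose that each task is orthogonal to all but $\Delta$ others. We show that a sparsity depending only on $\Delta$ and $\varepsilon$ suffices for error $\varepsilon$, and that no polynomial in $\Delta/\varepsilon$ does.

Section 2 reviews earlier work, and Section 3 formulates the problem and its relaxation. Section 4 gives the algorithm, Section 5 its performance bounds, and Section 6 the limits of the model. Section 7 concludes. Proofs are in the appendices.

## 2. Related work

*Task grouping* has been approached through cluster penalties [3], disjoint shared subspaces [4], overlapping basis tasks [2] and orthogonality between unrelated tasks [5]. Maurer et al. [6] bound the risk of multi-task sparse coding. Their bounds concern a global minimizer of a nonconvex objective.

*Complete and orthogonal dictionary learning* has a large recovery theory [7–10], which relies on probabilistic assumptions on the coefficients. Task groups need not satisfy these: basis tasks may always occur together, or differ greatly in popularity. For $s=1$, Díaz et al. [11] recently analyzed empirical risk minimization and a locally initialized gradient method.

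*Worst-case dictionary learning* is the closest line of work. Hazan and Ma [12] obtain an improper encoding through sum-of-squares relaxations. Dexter et al. [13] give an approximation scheme whose time is exponential in the dictionary size. Bhaskara and Tai [14] give a polynomial-time bicriteria algorithm, and we use a threshold correlation objective like theirs. Their sparsity bound is polynomial, but their dictionary is neither orthonormal nor of the original size. To our knowledge, no earlier polynomial-time method returns orthonormal atoms with a dimension-free sparsity guarantee on arbitrary input.

Several tools come from elsewhere. Relaxing a basis to a tight frame is familiar from quantum detection [15], and we optimize the relaxation by matrix multiplicative weights [16]. Our local search is inspired by random-walk algorithms for small cuts [17], although our kernel has entries of both signs. We reduce the number of basis tasks by determinantal sampling [18,19]. Exact factorizations that respect a pattern of orthogonality always exist precisely when the pattern is chordal [20]. Our approximate lower bound uses locally positive kernels on graphs of large girth, an idea found in [21].

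## 3. Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants. Normalize $\|W\|_F=1$. For $s\le K\le d$, define

$$\mathrm{OPT}(K,s)=\min\big\{\|W-MS\|_F^2:\ M\in\mathbb R^{d\times K},\ M^\top M=I,\ S\text{ has $s$-sparse columns}\big\}.\tag{1}$$

Completing $M$ to a basis gives the model of [1], with $K$ nonzero rows in $S$ and few basis tasks per task. For fixed $M$ and fixed supports, the best entries of $S$ are those of $M^\top W$, and the error is then $\|W\|_F^2-\|S\|_F^2$.

Discard zero tasks, and put $p_l=|w_l|^2$ and $u_l=w_l/|w_l|$. The *gain* of a vector $x$ at threshold $\tau$ is

$$g_\tau(x)=\sum_l p_l\langle u_l,x\rangle^2\,\mathbf 1\{\langle u_l,x\rangle^2\ge\tau|x|^2\}.$$

Fix $\tau=\varepsilon/s$. Among the $s$ coefficients used by task $l$, those below the threshold carry energy at most $\varepsilon p_l$. Hence the optimal basis tasks $m_1,\dots,m_K$ satisfy

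$$v:=\sum_i g_\tau(m_i)\ge1-\mathrm{OPT}(K,s)-\varepsilon.\tag{2}$$

A finite family $(x_j)$ is a *fractional basis* if

$$\sum_j x_jx_j^\top\preceq I,\qquad\sum_j|x_j|^2\le K.\tag{3}$$

Define the block-diagonal matrix $A(x)=xx^\top\oplus(|x|^2/K)$ of order $d+1$. Then (3) reads $\sum_jA(x_j)\preceq I$. Maximizing the total gain under this constraint is a packing semidefinite program, with one variable for each direction in $\mathbb R^d$.

## 4. Optimization and analysis

To use this program we must find good directions, and then turn a fractional basis into an orthonormal one. The next two theorems do this. Throughout, $\varepsilon\le1/100$. Running times count arithmetic operations and standard matrix decompositions.

**Theorem 1.** *Let $(\varepsilon/K)I\preceq Y\preceq2I$, and suppose that some $m\ne0$ has $g_\tau(m)/m^\top Ym=r\ge\varepsilon/2$. One can compute $x\neq0$ with*

$$g_{\tau'}(x)\ge(1-36\varepsilon)\,r\;x^\top Yx$$

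*in either of the following ways:*

*(a) in time $\mathrm{poly}(d,L,1/\varepsilon)$, with $1/\tau'=\exp O(\varepsilon^{-1}\log^2(s/\varepsilon))$;*

*(b) in time $L^{O(s^2/\varepsilon^6)}\,\mathrm{poly}(d,1/\varepsilon)$, with $1/\tau'=s/\varepsilon^3$.*

The threshold is lowered, but the ratio is nearly preserved. This is essential, because (3) prevents us from making up for weak directions by adding more of them.

**Theorem 2.** *Let $(x_j)$ be a fractional basis with $\sum_jg_{\tau'}(x_j)=\gamma$, and let $N=\lceil K/\varepsilon\rceil\le d$. Steps 4–6 of Algorithm 1 return a matrix $M$ with $N$ orthonormal columns and a matrix $S$ with at most $8/(\varepsilon\tau')$ nonzeros per column, such that*

$$\mathbb E\|W-MS\|_F^2\le1-\gamma+3\varepsilon.$$

**Algorithm 1.** Agnostic learning of orthonormal basis tasks.

**Require:** $W,K,s,\varepsilon$.

1. Set $R=\lceil K\varepsilon^{-3}\log(d+1)\rceil$ and $N=\lceil K/\varepsilon\rceil$.
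2. For $t=1,\dots,R$:
   - Let $Z_t$ be $\exp\big(\frac{\varepsilon^2}{K}\sum_{j<t}A(x_j)\big)$ divided by its trace.
   - Define $Y_t$ by $x^\top Y_tx=\langle Z_t,A(x)\rangle+\varepsilon|x|^2/K$.
   - Obtain $x_t$ from Theorem 1, and scale it so that $x_t^\top Y_tx_t=1$.
3. Divide every $x_t$ by $\sqrt{(1+2\varepsilon)R}$.
4. Draw $f_1,\dots,f_N$ independently. Each equals $\sqrt{K/N}\,x_j/|x_j|$ with probability $|x_j|^2/K$, and zero with the remaining probability.
5. Set $S_{il}=\langle f_i,w_l\rangle$ if $\langle f_i,u_l\rangle^2\ge\tau'|f_i|^2$, and $S_{il}=0$ otherwise.
6. Let $M$ be an orthonormal polar factor of $WS^\top$. Then replace by zero each column $s_l$ with $|s_l|>2|w_l|$.

The sampled vectors $f_i$ are not orthogonal. They serve only to define the coefficients, and the basis tasks are computed from those coefficients in the last step.

## 5. Performance bound

Our main result holds for every task matrix.

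**Theorem 3.** *Given $W,K,s,\varepsilon$, a randomized algorithm returns $\hat M$ with $N=O(K/\varepsilon)$ orthonormal columns and $\hat S$ with $s'$-sparse columns such that, with probability at least $0.99$,*

$$\|W-\hat M\hat S\|_F^2\le\mathrm{OPT}(K,s)+\varepsilon.$$

*Either of the following can be achieved:*

*(a) $s'=\exp O(\varepsilon^{-1}\log^2(s/\varepsilon))$, in time $\mathrm{poly}(d,L,1/\varepsilon)$;*

*(b) $s'=O(s/\varepsilon^4)$, in time $L^{O(s^2/\varepsilon^6)}\,\mathrm{poly}(d,1/\varepsilon)$.*

*If $d<N$, the tasks are first padded with zeros to dimension $N$.*

No padding is needed in the regime of [1], where a small part of the basis is active. When it is needed, deleting the added coordinates gives a Parseval frame of $\mathbb R^d$ with the same guarantee. The values $K$ and $s$ need not be known: running over all powers of two gives a short list of solutions that competes with every pair $(K,s)$.

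Spare basis tasks can be avoided altogether, at the cost of a constant factor in the error and a larger sparsity.

**Theorem 4.** *For every $K\le d$, a randomized algorithm running in time $\mathrm{poly}(d,L,1/\varepsilon)$ returns $\hat M\in\mathbb R^{d\times K}$ with orthonormal columns and $\hat S$ such that, with probability at least $0.9$,*

$$\|W-\hat M\hat S\|_F^2\le9\,\mathrm{OPT}(K,s)+\varepsilon.$$

*The number of nonzeros in each column of $\hat S$ is bounded by a function of $s$ and $\varepsilon$ alone.*

The case $K=d$ is complete orthogonal dictionary learning. The sparsity we obtain is exponential in a bound of the form in Theorem 3(a), so the content of Theorem 4 is its independence of $d$, $L$ and $K$.

In MTL the columns of $W$ must be estimated, for example by the method of [1]. Estimation error is absorbed by an agnostic guarantee, and the learned basis transfers to new tasks. Write $\ell_s(M,w)=\min_{\|a\|_0\le s}|w-Ma|^2$.

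**Corollary 1.** *Let $N\le d$ and $s'$ be as in Theorem 3. Draw $L\ge CNd\,\varepsilon^{-2}\log(1/\varepsilon)$ tasks independently from any distribution on the unit sphere. Run the algorithm on estimates with average squared error at most $\varepsilon^2$. With probability at least $0.9$,*

$$\mathbb E_w\,\ell_{s'}(\hat M,w)\le\min_{M^\top M=I_K}\mathbb E_w\,\ell_s(M,w)+O(\varepsilon).$$

*Let a new unit task be observed through $y=\langle w,x\rangle+\xi$, with independent standard Gaussian $x$ and $\xi$. From $O(s'\varepsilon^{-2}\log(N/\varepsilon))$ examples, hard thresholding in the basis $\hat M$ has squared error at most $\ell_{s'}(\hat M,w)+O(\varepsilon)$ with probability $1-\varepsilon$.*

## 6. Limits of the model

### 6.1. Spare basis tasks are necessary

The error of Theorem 3 and the basis size of Theorem 4 cannot be obtained together, even for $s=1$.

**Theorem 5.** *There is $\delta>0$ with the following property for every $\eta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains error $\mathrm{OPT}(K,1)+\delta$ on every input using at most $(1+\delta)K$ orthonormal basis tasks and at most $L^{1-\eta}$ of them per task.*

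### 6.2. What orthogonality between tasks implies

We now turn to the premise behind penalizing $W^\top W$. Here the tasks are unit vectors, and errors are averaged over tasks.

**Theorem 6.** *Let $\Delta\ge3$, and consider families in which each task is orthogonal to all but at most $\Delta$ others.*

*(a) Every such family has an orthonormal representation with $\operatorname{rank}W$ basis tasks, average squared error at most $\varepsilon$, and sparsity bounded by a function of $\Delta$ and $\varepsilon$. If $d\ge L$ and $L$ basis tasks are allowed, sparsity $\Delta^{O(\|W\|/\sqrt\varepsilon)}$ suffices.*

*(b) For every sufficiently small $\varepsilon$, there is such a family with $\|W\|^2\le2$ for which average squared error $\varepsilon$ requires sparsity at least $\Delta^{c\,\varepsilon^{-1/10}}$. This holds for any number of orthonormal basis tasks and any ambient dimension.*

Thus a sparse Gram matrix does imply latent grouping, but it can understate the necessary sparsity by more than any polynomial.

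## 7. Conclusion

We have shown that sparse sharing of orthonormal basis tasks can be learned agnostically in polynomial time, with a sparsity independent of the size of the problem. A constant-factor surplus of basis tasks gives nearly optimal error, and some surplus is necessary for this. The guarantees concern approximation, since arbitrary tasks need not determine a unique basis. The main question we leave open is whether the quasi-polynomial sparsity of Theorem 3(a) can be made polynomial in $s$ while keeping a fully polynomial running time.

## Appendix A. Proofs of Theorems 1–3

We begin with a lemma on sparse eigenvalues. Let $b_1,\dots,b_L$ be vectors of norm at most one, with positive weights $\pi_l$. For $\omega\in[0,1]^L$, put

$$\pi(\omega)=\sum_l\omega_l\pi_l,\qquad\lambda(\omega)=\Big\|\sum_l\omega_l\pi_lb_lb_l^\top\Big\|.$$

Sets are identified with their indicators.

**Lemma 1.** *Let $k\ge1$, and suppose that some set $U$ has $\pi(U)\le k$ and $\lambda(U)\ge\lambda_0$, where $1/5\le\lambda_0\le1$. In time $\mathrm{poly}(d,L,\log k,1/\varepsilon)$ one can find $\omega$ with*

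$$\lambda(\omega)\ge\lambda_0-6\varepsilon,\qquad\pi(\omega)\le k':=\exp\big(C\varepsilon^{-1}\log^2(k/\varepsilon)\big).$$

**Proof.** Let $\kappa(j,l)=\langle b_j,b_l\rangle$, $\theta=\varepsilon/k$ and $a(j,l)=\mathbf 1\{|\kappa(j,l)|\ge\theta\}$.

Suppose first that $\sum_la(j,l)\pi_l\ge\theta^{-2}$ for some $j$. Let $\omega$ be the multiple of $a(j,\cdot)$ with $\pi(\omega)=\theta^{-2}$. Testing against $b_j$ gives $\lambda(\omega)\ge1$, and we are done.

Otherwise, regard kernels as integral operators on $L^2(\pi)$, and take powers in that sense. Set

$$D=\lceil C\varepsilon^{-1}\log(k/\varepsilon)\rceil,\qquad\zeta=\frac{\varepsilon\,10^{-D}}{2k},\qquad B_j=\{l:a^D(j,l)\ge\zeta\}.$$

Each row of $a^D$ has integral at most $\theta^{-2D}$, so $\pi(B_j)\le\theta^{-2D}/\zeta\le k'$. We return the set $B_j$ with the largest value of $\lambda$.

Let $H$ be the kernel $\kappa(j,l)a(j,l)$ restricted to $U\times U$. The restriction of $\kappa$ is positive semidefinite with norm $\lambda(U)$, and it differs from $H$ by at most $\theta k=\varepsilon$ in operator norm. Hence the eigenvalues $\mu_i$ of $H$ are at least $-\varepsilon$, and the largest is $\mu=\|H\|\ge\lambda_0-\varepsilon\ge1/10$. Since $|H(j,l)|\le1$, we also have $\sum_i\mu_i^2\le k^2$.

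Put $h_j=H^D(j,\cdot)$ and $\mu'=(1-2\varepsilon)\mu$. By the choice of $D$,

$$\sum_{j\in U}\pi_j\langle h_j,(H-\mu')h_j\rangle=\sum_i\mu_i^{2D}(\mu_i-\mu')\ge2\varepsilon\mu^{2D+1}-2\mu(\mu')^{2D-2}k^2\ge\varepsilon\mu^{2D+1}.$$

So some $j$ has $\langle h_j,(H-\mu')h_j\rangle\ge\varepsilon\mu^{2D+1}/k$. For this $j$, the Rayleigh quotient of $h_j$ is at least $\mu'$, and its squared norm is at least $\mu^{2D}/(2k)$.

Entrywise, $|H^D|\le a^D$. The part of $h_j$ outside $B_j$ therefore has norm at most $\zeta\sqrt k$, which is at most $\varepsilon$ times the norm of $h_j$. Removing it leaves a function on $B_j\cap U$ with Rayleigh quotient at least $(1-4\varepsilon)\mu$. Returning from $H$ to $\kappa$ gives

$$\lambda(B_j)\ge(1-4\varepsilon)\mu-\varepsilon\ge\lambda_0-6\varepsilon.\qquad\square$$

**Proof of Theorem 1.** Take $|m|=1$, and put $y=m^\top Ym$ and $q=g_\tau(m)$. Then $y\in[\varepsilon/K,2]$ and $q\in[\varepsilon^2/(2K),1]$. We try all relevant pairs of powers of two, and return the candidate $x$ with the best ratio $g_{\tau'}(x)/x^\top Yx$. We may therefore assume that numbers $y'\in(y/2,y]$ and $q'\in[q,2q)$ are known. Define

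$$Y'=Y+\varepsilon y'I,\qquad b_l=\sqrt{\varepsilon y'}\,Y'^{-1/2}u_l,\qquad\pi_l=\frac{p_l}{\varepsilon q'}.$$

Then $|b_l|\le1$. For $x=Y'^{-1/2}z$ we have $|z|^2=x^\top Y'x$ and

$$\sum_l\omega_l\pi_l\langle b_l,z\rangle^2=\frac{y'}{q'}\sum_l\omega_lp_l\langle u_l,x\rangle^2.\tag{A.1}$$

The set $U=\{l:\langle u_l,m\rangle^2\ge\tau\}$ has $\pi(U)\le k:=s/\varepsilon^2$. Taking $x=m$ in (A.1) shows that

$$\lambda(U)\ge\lambda_0:=\frac{y'r}{(1+\varepsilon)q'}\in[1/5,1].$$

For (a), apply Lemma 1 and let $z$ be a unit top eigenvector for the resulting $\omega$. The value (A.1) is at least $\lambda_0-6\varepsilon$.

For (b), take $\omega=U$ and $k'=k$ in the analysis. Sample $t=\lceil k^2/\varepsilon^2\rceil$ indices from $U$ in proportion to $\pi$. The matrix $(\pi(U)/t)\sum_ib_{l_i}b_{l_i}^\top$ estimates $\sum_{l\in U}\pi_lb_lb_l^\top$ with mean squared Frobenius error at most $k^2/t\le\varepsilon^2$. So for some $t$-tuple, a unit top eigenvector $z$ of $\sum_ib_{l_i}b_{l_i}^\top$ makes (A.1) at least $\lambda_0-2\varepsilon$. The algorithm enumerates all $t$-tuples.

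In both cases set $\tau'=\varepsilon/k'$. Since $|x|^2\le1/(\varepsilon y')$, the terms with $\langle u_l,x\rangle^2<\tau'|x|^2$ contribute at most $\tau'\pi(\omega)\le\varepsilon$ to (A.1). Also $x^\top Yx\le1$. Therefore

$$\frac{g_{\tau'}(x)}{x^\top Yx}\ge\frac{q'}{y'}(\lambda_0-7\varepsilon)\ge\frac{1-35\varepsilon}{1+\varepsilon}\,r\ge(1-36\varepsilon)r.\qquad\square$$

**Proof of Theorem 2.** Let $F=[f_1,\dots,f_N]$, $E=\sum_jx_jx_j^\top$ and $\Xi=FF^\top-E$. Then $\mathbb E\,\Xi=0$. By independence and $|f_i|^2\le\varepsilon$, every fixed vector $z$ satisfies

$$\mathbb E|\Xi z|^2\le N\,\mathbb E\big[|f_1|^2\langle f_1,z\rangle^2\big]\le\varepsilon|z|^2.\tag{A.2}$$

Since $I+\Xi\succeq FF^\top\succeq0$, the matrix $Q=(2I+\Xi)^{-1}$ has norm at most one. Moreover $F'=2QF$ is a contraction, because $F'F'^\top\preceq4Q(I+\Xi)Q\preceq I$.

Let $S$ be the matrix from Step 5. By construction, $\langle W,FS\rangle=\|S\|_F^2$ and $\mathbb E\|S\|_F^2=\gamma$. We show that replacing $F$ by $F'$ changes little.

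Fix $l$, and put $y=Fs_l$ and $\bar y=\mathbb Ey$. The vector $\bar y$ is the image of $w_l$ under a partial sum of the matrices $x_jx_j^\top$, so $|\bar y|\le|w_l|$. As in (A.2), $\mathbb E|y-\bar y|^2\le\varepsilon|w_l|^2$. The identities

$$I-2Q=\Xi Q=\tfrac12\Xi-\tfrac12\Xi Q\Xi$$

give

$$\langle w_l,(F-F')s_l\rangle=\langle\Xi w_l,Q(y-\bar y)\rangle+\tfrac12\langle w_l,\Xi\bar y\rangle-\tfrac12\langle\Xi w_l,Q\Xi\bar y\rangle.$$

The middle term has mean zero. By Cauchy–Schwarz and (A.2), the other two have total mean at most $\frac32\varepsilon|w_l|^2$. Hence $\mathbb E\langle W,F'S\rangle\ge\gamma-\frac32\varepsilon$.

The polar factor satisfies $\langle W,MS\rangle=\|WS^\top\|_*\ge\langle W,F'S\rangle$. Consequently,

$$\mathbb E\|W-MS\|_F^2=1-2\,\mathbb E\langle W,MS\rangle+\gamma\le1-\gamma+3\varepsilon.$$

If $|s_l|>2|w_l|$, replacing $s_l$ by zero decreases the error. Every nonzero entry of $s_l$ has square at least $(K/N)\tau'|w_l|^2$. So each remaining column has at most $4N/(K\tau')\le8/(\varepsilon\tau')$ nonzeros. $\square$

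**Proof of Theorem 3.** In Step 2 we have $(\varepsilon/K)I\preceq Y_t\preceq2I$. The scaling of $x_t$ gives $\langle Z_t,A(x_t)\rangle\le1$ and $\|A(x_t)\|\le K/\varepsilon$.

Put $\nu=\varepsilon^2/K$, so that $e^{\nu A(x_t)}\preceq I+(1+\varepsilon)\nu A(x_t)$. Applying the Golden–Thompson inequality at each step, as in [16], yields

$$\operatorname{tr}\exp\Big(\nu\sum_tA(x_t)\Big)\le(d+1)\,e^{(1+\varepsilon)\nu R}.$$

Thus $\sum_tA(x_t)\preceq(1+2\varepsilon)R\,I$, and Step 3 produces a fractional basis.

The optimal basis tasks satisfy (3), so $\sum_im_i^\top Y_tm_i\le1+\varepsilon$. Some $m_i$ therefore has ratio at least $v/(1+\varepsilon)$. If $v\ge\varepsilon$, Theorem 1 applies in every round, and the fractional basis has gain $\gamma\ge v-O(\varepsilon)$. If $v<\varepsilon$, this inequality is trivial.

By (2) and Theorem 2, the expected error is at most $\mathrm{OPT}(K,s)+O(\varepsilon)$. By Markov's inequality, the error exceeds this bound by at most $\varepsilon$ with probability $\Omega(\varepsilon)$. Repeat Steps 4–6 $O(1/\varepsilon)$ times, keep the best result, and rescale $\varepsilon$. $\square$

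## Appendix B. Proofs of Theorem 4 and Corollary 1

The next lemma shows that a matrix with sparse columns has a nearly optimal low-rank approximation that is again sparse in an orthonormal basis.

**Lemma 2.** *Let $S\in\mathbb R^{N\times L}$ have $t$-sparse columns and $\|S\|_F\le1$. Let $K\le N\le\beta K$, and let $S_K$ be a best approximation of rank at most $K$. In randomized polynomial time one can find $B\in\mathbb R^{N\times K}$ with orthonormal columns, and $S'$ with at most $\exp((\beta t/\varepsilon)^{O(1)})$ nonzeros per column, such that with probability $0.99$,*

$$\|S-BS'\|_F^2\le\|S-S_K\|_F^2+O(\varepsilon).$$

**Proof.** Write poly for quantities bounded by $(\beta t/\varepsilon)^{O(1)}$. If $K\le t^2/\varepsilon^4$, the singular value decomposition suffices. Assume otherwise.

*Popular rows.* Let $q_i=\sum_{l:S_{il}\ne0}|s_l|^2$, so that $\sum_iq_i\le t$. Put $\Lambda=t/(\varepsilon K)$. Fewer than $\varepsilon K$ rows have $q_i>\Lambda$. Keep these rows unchanged, using their coordinate vectors as basis tasks. This leaves $r>(1-\varepsilon)K$ basis tasks for the matrix $T$ of remaining rows.

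Each column $z$ of $T$ satisfies $zz^\top\preceq|z|^2\Pi$, where $\Pi$ is the projection onto its support. Hence $\Sigma=TT^\top\preceq\Lambda I$. Since $\|z\|_1\le\sqrt t\,|z|$, the absolute row sums of $\Sigma$ are at most $\sqrt t\Lambda$. Its decreasing eigenvalues satisfy

$$\sum_{i>r}\lambda_i\le\|S-S_K\|_F^2+\varepsilon.\tag{B.1}$$

*Choice of subspace.* Let $\rho=\varepsilon/(N\Lambda)$, so that $1/\mathrm{poly}\le\rho\le\varepsilon$. Let $h_0$ equal zero below a point $a$, equal one above $a+\rho\Lambda$, and be linear in between. By continuity, choose $a$ with $\sum_ih_0(\lambda_i)=r$. Then

$$\sum_{i\le r}\lambda_i-\sum_ih_0(\lambda_i)\lambda_i=\sum_i\big(\mathbf 1\{i\le r\}-h_0(\lambda_i)\big)(\lambda_i-a)\le N\rho\Lambda=\varepsilon.\tag{B.2}$$

Set $h=\rho+(1-2\rho)h_0$, and let $\Phi$ be the function $\sqrt{h/(1-h)}$ applied to $\Sigma$. Sample a set $J$ of columns with probability proportional to $\det(\Phi_J^\top\Phi_J)$. This takes polynomial time, and $|J|$ is distributed as a sum of independent Bernoulli variables with means $h(\lambda_i)$ [18].

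The projection $P_J$ onto the sampled columns has mean $h(\Sigma)$ [19]. Indeed, expanding in principal minors gives

$$\sum_J\det(\Phi_J^\top\Phi_J)\,x^\top(I-P_J)x=\det(I+\Phi^2+xx^\top)-\det(I+\Phi^2),$$

so $\mathbb E(I-P_J)=(I+\Phi^2)^{-1}$. By (B.1) and (B.2),

$$\mathbb E\|T-P_JT\|_F^2\le\|S-S_K\|_F^2+3\varepsilon.$$

Use the orthonormal basis $B_0=\Phi_J(\Phi_J^\top\Phi_J)^{-1/2}$. If it has more than $r$ columns, discard the surplus. Each column carries energy at most $\Lambda$, so the expected loss is at most $\Lambda(\rho N+\sqrt{2K})\le3\varepsilon$. If it has fewer, complete it arbitrarily and give the new columns zero coefficients.

*Sparsity.* The spectrum of $\Phi_J^\top\Phi_J$ lies in $[\rho,1/\rho]$. The matrix $\Phi$ is a poly-Lipschitz function of $\Sigma/\Lambda$, and $x^{-1/2}$ is poly-Lipschitz on $[\rho/4,4/\rho]$. By Jackson's approximation theorem, both functions have uniform approximations with any prescribed error $1/\mathrm{poly}$ by polynomials of degree poly. Their coefficients are at most $e^{\mathrm{poly}}$.

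Substituting these polynomials into the formula for $B_0$ gives a matrix $\tilde B$ with $\|\tilde B-B_0\|\le\varepsilon$. Maximum absolute row and column sums are submultiplicative, so those of $\tilde B$ are at most $e^{\mathrm{poly}}$. For each column $z$ of $T$, the vector $B_0^\top z$ is therefore within $\varepsilon|z|$ of a vector of $\ell_1$ norm $e^{\mathrm{poly}}|z|$.

A vector of $\ell_1$ norm $b$ is within $b/\sqrt m$ of an $m$-sparse vector. Keeping the $e^{\mathrm{poly}}$ largest coefficients in each column thus adds $O(\varepsilon)$ to the error. Repetition gives the stated probability. $\square$

**Proof of Theorem 4.** Let $e=\mathrm{OPT}(K,s)+\varepsilon$, and apply Theorem 3(a). Replace the nonzero entries of $\hat S$ by those of $\hat M^\top W$. This does not increase the error, and it ensures $\|\hat S\|_F\le1$.

Both $\hat M\hat S$ and the optimal rank-$K$ factorization in (1) lie within $\sqrt e$ of $W$. Hence $\|\hat S-\hat S_K\|_F\le2\sqrt e$. Lemma 2 with $\beta=O(1/\varepsilon)$ gives

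$$\|W-\hat MBS'\|_F\le3\sqrt e+O(\sqrt\varepsilon).$$

Replace $\hat MB$ by a polar factor of $WS'^\top$ in $\mathbb R^{d\times K}$. This removes any padding and does not increase the error. Squaring and rescaling $\varepsilon$ completes the proof. $\square$

**Proof of Corollary 1.** The function $\sqrt{\ell_s(M,\cdot)}$ is 1-Lipschitz. Thus the guarantee for the estimates also holds for the true training tasks, up to $O(\varepsilon)$.

For unit $w$, we have $\ell_{s'}(M,w)=1-\max_{|J|\le s'}|M_J^\top w|^2$. This lies in $[0,1]$ and is 2-Lipschitz in $M$ for the operator norm. Hoeffding's inequality over a net of size $(3/\varepsilon)^{Nd}$, and at the optimal comparator, proves the first claim.

For the second, estimate $\hat M^\top w$ by the sample mean of $y\hat M^\top x$. By Bernstein's inequality, all coordinate errors are at most $\varepsilon/\sqrt{s'}$ with probability $1-\varepsilon$. Keep the $s'$ largest estimated coordinates. The true vector on this set has norm within $2\varepsilon$ of the best possible, and the estimation error on it has norm at most $\varepsilon$. $\square$

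## Appendix C. Proof of Theorem 5

We use the following consequence of the hardness of independent set in graphs of bounded degree [22]. For some constant $\Delta$, given a graph with $m$ vertices and maximum degree $\Delta$, and an integer $a\ge m/(\Delta+1)$, it is NP-hard to distinguish independence number at least $a$ from independence number at most $a/10$.

*Construction.* Give each vertex a block of $n$ indices, and put $L=mn$, $K=an$ and $t=L^{1-\eta}$. Take $n$ to be a fixed power of $m$ so large that $t\log L=o(n)$.

Let $\Gamma$ be a symmetric $L\times L$ matrix. Its entries above the diagonal are independent $N(0,1/n)$ variables in the blocks corresponding to edges, and all other blocks vanish. Standard Gaussian bounds show that, for fixed $\delta$ and with probability $1-o(1)$,

$$\|\Gamma\|\le3\Delta,\qquad|z^\top\Gamma z|\le\delta|z|^2\ \text{ for all $(t/\delta)$-sparse }z.\tag{C.1}$$

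The second bound follows from a net argument, since $z^\top\Gamma z$ has variance at most $2/n$ for unit $z$.

Set $b=1/(6\Delta)$, $G=I+b\Gamma$ and $W=G^{1/2}$. The tasks are unit vectors, and $\frac12I\preceq G\preceq\frac32I$. We work with unnormalized errors.

An independent set of size $a$ supplies $K$ orthonormal tasks. Using them as basis tasks gives error at most $L-K$ with sparsity one.

Now assume that the independence number is at most $a/10$. We show that, with high probability, no permitted solution has error at most $L-K+\delta L$. Suppose that one does. Each basis task captures energy at most $3/2$. By deleting or adding basis tasks, we obtain $M$ with exactly $K$ columns, and a matrix $V$ consisting of at most $tL$ entries of $WM$, such that

$$K-C\delta L\le\|V\|_F^2\le L.$$

*The basis tasks are nearly sparse combinations of tasks.* At most $\delta L$ columns of $V$ have more than $t/\delta$ nonzeros. By (C.1), $b\operatorname{tr}(V^\top\Gamma V)\le C\delta L$. Therefore

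$$\|M-WV\|_F^2=K-\|V\|_F^2+b\operatorname{tr}(V^\top\Gamma V)\le C\delta L.$$

The matrix $B=W^{-1}M$ thus lies within $C\sqrt{\delta L}$ of $V$. It satisfies $B^\top GB=I$, and hence

$$\|B\|^2\le2,\qquad\|B\|_F^2\ge2K/3.\tag{C.2}$$

The possible matrices $V$ have a $\sqrt{\delta L}$-net of size $\exp(O_\delta(tL\log L))$. For each net point, fix a matrix satisfying (C.2) within distance $C\sqrt{\delta L}$, if one exists. These choices do not depend on $\Gamma$. One of them, say $B_0$, is within $C\sqrt{\delta L}$ of $B$, so

$$\|B_0^\top GB_0-I\|_F\le C\sqrt{\delta L}.\tag{C.3}$$

*Such combinations cannot be orthonormal.* Fix any $B_0$ satisfying (C.2). Let $nx_u$ be the trace of the diagonal block of $B_0B_0^\top$ at vertex $u$. Then $0\le x_u\le2$ and $\sum_ux_u\ge2a/3$.

Select vertices independently with probabilities $x_u/2$, and delete one endpoint of every selected edge. The result is an independent set, so

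$$\frac a3-\frac14\sum_{uv\text{ edge}}x_ux_v\le\frac a{10}.$$

Writing $\Psi=\|B_0^\top GB_0-I\|_F$ and expanding in the entries of $\Gamma$, we obtain

$$\mathbb E\Psi^2\ge b^2\,\mathbb E\|B_0^\top\Gamma B_0\|_F^2\ge2b^2n\sum_{uv\text{ edge}}x_ux_v\ge b^2K.$$

The function $\Psi$ is $n^{-1/2}$-Lipschitz in the underlying standard Gaussians. Hence $\Psi\ge b\sqrt K/2$ except with probability $\exp(-cb^2Kn)$. Since $t\log L=o(n)$, this holds simultaneously for all the chosen matrices with high probability.

As $K\ge L/(\Delta+1)$, this contradicts (C.3) for a sufficiently small $\delta$ depending only on $\Delta$. An algorithm as in the theorem would therefore distinguish the two cases. Rounding $W$ to polynomially many bits preserves the gap after halving $\delta$. $\square$

## Appendix D. Proof of Theorem 6

**Part (a).** Let $G=W^\top W$. If $d\ge L$, then $W=MG^{1/2}$ for some $M$ with orthonormal columns. Applying Jackson's theorem to $|x|$ gives a polynomial $p$ of degree $D=O(\|W\|/\sqrt\varepsilon)$ with $\|p(G)-G^{1/2}\|\le\sqrt\varepsilon$. The matrix $S=p(G)$ has at most $(\Delta+1)^D$ nonzeros per column, which proves the second claim.

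For the first claim, pad with zeros and apply the second. We have $\|G\|\le\Delta+1$, so $K=\operatorname{rank}W\ge L/(\Delta+1)$. After normalization, apply Lemma 2 with $\beta=\Delta+1$ and remove the padding as in the proof of Theorem 4.

**Part (b).** Put $q=\Delta-1$. We use two known facts.

- Every bipartite $\Delta$-regular graph has a signed adjacency matrix $A$ with $\|A\|\le2\sqrt q$ [23]. Such graphs exist with arbitrarily large girth.
- On the infinite $\Delta$-regular tree, the spherical kernel $\varphi_{\operatorname{dist}(u,v)}$ with eigenvalue $2\sqrt q\cosh\theta$ is positive semidefinite whenever that eigenvalue is at most $\Delta$ [24]. Explicitly, for $\theta>0$,
$$\varphi_j=q^{-j/2}\Big(\cosh j\theta+\frac{q-1}{q+1}\coth\theta\,\sinh j\theta\Big).$$

Let $J=\lfloor c\,\varepsilon^{-1/10}\rfloor$ and $\theta=1/J$. For small $\varepsilon$ the second fact applies, and

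$$0\le\varphi_j\le(j+1)e^{j/J}q^{-j/2},\qquad\varphi_j\le q^{-J/4}\ \text{ for }j>J.\tag{D.1}$$

Fix a proposed sparsity $s$, put $k=\lceil s/\varepsilon\rceil$, and take a signed graph on $L$ vertices with girth greater than $10kJ$. Let the tasks have Gram matrix $G=I-A/(2\sqrt q)$, so that $0\preceq G\preceq2I$.

Suppose that an $s$-sparse orthonormal representation has error at most $\varepsilon L$. We may take the nonzero entries of $S$ from $M^\top W$. Then $\|S\|_F^2\le L$, and every row has squared norm at most two. Delete the at most $\varepsilon L$ rows with more than $k$ nonzeros. The error is now at most $3\varepsilon L$, and so

$$\|S^\top S-G\|_*\le\|W-MS\|_F\,(\|W\|_F+\|S\|_F)\le4\sqrt\varepsilon\,L.\tag{D.2}$$

Let $A_j$ be the signed distance-$j$ matrix, with signs multiplied along paths. The nonbacktracking recurrence gives, for $1\le j\le J$,

$$A_j=q^{j/2}\big(U_j-q^{-1}U_{j-2}\big)\big(A/(2\sqrt q)\big).$$

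Here $U_j$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. Hence $\|A_j\|\le2(j+1)q^{j/2}$. The matrix $X=\sum_{j=0}^J\varphi_jA_j$ therefore satisfies

$$\|X\|\le CJ^3,\qquad\langle G,X\rangle=L(1-\cosh\theta)\le-\frac L{2J^2}.\tag{D.3}$$

On the other hand, $X$ is nearly nonnegative on every $k$-sparse vector $z$. Split the support of $z$ into components by joining points at distance at most $J$. The matrix $X$ has no entries between different components. By the girth condition, each component embeds isometrically in a tree, where the signs can be removed by a diagonal change of signs. On a component, $X$ then agrees with the spherical kernel except at distances above $J$. By (D.1),

$$z^\top Xz\ge-q^{-J/4}\|z\|_1^2\ge-kq^{-J/4}|z|^2.$$

Summing over the rows of $S$ gives $\langle S^\top S,X\rangle\ge-kq^{-J/4}L$. Together with (D.2) and (D.3), this yields

$$\frac1{2J^2}\le kq^{-J/4}+C\sqrt\varepsilon\,J^3.$$

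If the constant in the definition of $J$ is small enough, the last term is at most $1/(4J^2)$. Thus $k\ge q^{J/4}/(4J^2)$. For sufficiently small $\varepsilon$, this gives $s\ge\Delta^{c'\varepsilon^{-1/10}}$. $\square$
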